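# A Single Scaling Parameter Can Memorize $N^{1-o(1)}$ Entries of a Coupled Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled coupled norms control the sharing of information between two tensors through one parameter $\gamma$, which is selected on held-out entries. In this letter, we determine the worst-case statistical and computational cost of that selection, up to subpolynomial factors in the capacity and in the exponent of the running time. We treat three overlapped coupled norms on four-mode tensors with $N$ entries, for adversarial data and exact minimizers. We construct one training set and $N\exp(-O(\sqrt{\log N}))$ held-out entries such that, under sufficiently weak regularization, varying $\gamma$ alone reproduces every $\pm1$ labeling of those entries to accuracy $1/N$. The pseudo-dimension of selecting $\gamma$ is therefore at least $N^{1-o(1)}$, and we show that it is at most $O(N)$. Optimal selection takes time $2^{N^{1-o(1)}}$ under the exponential time hypothesis, and its decision version can be solved in time $2^{O(N)}$ times a polynomial in the input length. The main step uses progression-free sets to make an $n\times n$ completion problem perform $n^{2-o(1)}$ multiplications in sequence.

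## 1 Introduction

Coupled tensor completion imputes the missing entries of a tensor with the help of a second data set that shares some of its modes. Wimalawarne, Yamada, and Mamitsuka (2020) proposed scaled coupled norms for this task. These norms multiply the trace norm of the concatenated data by a parameter $\gamma$, and they use the square norm (Mu, Huang, Wright, & Goldfarb, 2014) for higher-order tensors. The authors bound the excess risk over a norm ball for fixed $\gamma$, choose $\gamma$ from a small grid, and ask for better ways to find its optimal value.

Both the bound and the search appear open to a large improvement. Once the training data are fixed, the solutions form a one-parameter path inside the norm ball. One might expect this path to have a much smaller Rademacher complexity than the ball, and to be much easier to search.

In this letter, we show that almost no such improvement exists in the worst case. For overlapped coupled norms on a four-mode tensor with $N$ entries, a single path can fit arbitrary signs on $N^{1-o(1)}$ held-out entries, even though the observed entries of that tensor lie in $[-1,1]$. We deduce nearly matching bounds on the oscillations of the validation curve, on the pseudo-dimension, and, under the exponential time hypothesis, on the time needed to select $\gamma$. Our examples use adversarial sampling and are not of low rank. They limit distribution-free guarantees and do not describe typical data.

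We use the following notations. A tensor $\mathcal X\in\mathbb R^{k\times k\times k\times k}$ has mode-1 unfolding $X_{(1)}\in\mathbb R^{k\times k^3}$ and square reshaping $X_{[2]}\in\mathbb R^{n\times n}$, where $n=k^2$ and $N=k^4$. We write $[A;B]$ for horizontal concatenation and $\mathbf 1$ for the all-ones vector. The trace, operator, and Frobenius norms are $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_{\rm F}$. Constants in the theorems do not depend on $k$.

## 2 A Short Review of Completion with Scaled Coupled Norms

Given data $\hat{\mathcal X},\hat{\mathcal Y}$ and maps $\Omega_{\mathcal X},\Omega_{\mathcal Y}$ that extract the training entries, the completion model is

$$\min_{\mathcal X,\mathcal Y}\ \tfrac12\|\Omega_{\mathcal X}(\mathcal X-\hat{\mathcal X})\|_{\rm F}^2+\tfrac12\|\Omega_{\mathcal Y}(\mathcal Y-\hat{\mathcal Y})\|_{\rm F}^2+\lambda\|\mathcal X,\mathcal Y\|^{(\gamma)}.\tag{2.1}$$

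By $\lambda=0$ we mean minimization of the norm subject to fitting the training entries exactly. The norm $\|\mathcal X,\mathcal Y\|^{(\gamma)}$ is one of

$$\gamma\|[X_{(1)};Y]\|_{\rm tr}+\|X_{[2]}\|_{\rm tr}+\|Y\|_{\rm tr},\tag{2.2}$$

$$\gamma\|[X_{(1)};Y_{(1)}]\|_{\rm tr}+\|X_{[2]}\|_{\rm tr}+\|Y_{[2]}\|_{\rm tr},\tag{2.3}$$

$$\gamma\|[X_{[2]};Y_{[2]}]\|_{\rm tr}+\|X_{[2]}\|_{\rm tr}+\|Y_{[2]}\|_{\rm tr}.\tag{2.4}$$

In equation 2.2, $\mathcal Y=Y$ is a $k\times k$ matrix. In the other two, $\mathcal Y$ has the shape of $\mathcal X$. These are equations 4.4, 4.6, and 4.7 of Wimalawarne et al. (2020).

Throughout, $\Gamma=[\gamma_0,\gamma_1]$ is any fixed interval with rational endpoints $0<\gamma_0<\gamma_1$. Given labeled validation entries, $\operatorname{err}(\gamma)$ denotes the smallest sum of squared validation errors among the minimizers of equation 2.1. Our lower bounds hold for every choice of minimizer.

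## 3 Limitations of Existing Bounds

**3.1 Upper Bounds Grow with the Model.** The Rademacher bounds of Wimalawarne et al. (2020) apply to the whole norm ball. General bounds for tuning by validation use real algebraic geometry and also depend on the dimension of the model (Le, Nguyen, & Nguyen, 2026). The algebraic degree of a semidefinite program of order $n$ can be $2^{\Theta(n^2)}$ (Nie, Ranestad, & Sturmfels, 2010; Fawzi & Safey El Din, 2018). That degree counts complex critical points, so it does not show that real minimizers oscillate.

**3.2 Lower Bounds Spend a Row on Each Bit.** The Lasso path can have exponentially many pieces in the number of features (Mairal & Yu, 2012), and tuning the elastic net has pseudo-dimension linear in that number (Balcan, Nguyen, & Sharma, 2023). Sharma (2026) proved weak NP-hardness of Lasso tuning. Sugishita and Carvalho (2025) proved NP-hardness of bilevel linear programming with one upper-level variable, extracting its digits by means of geometrically decreasing weights. We use such weights too.

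These constructions can choose a design or constraint matrix, whereas completion only observes entries. Moreover, placing their variables or inequalities on the diagonal of an $n\times n$ matrix gives only $O(n)=O(\sqrt N)$ bits. To approach $N$ bits, the off-diagonal entries must carry out the nonlinear operations.

## 4 Proposed Construction

We make the completion model iterate the map $x\mapsto2x^2-1$. This map shifts the binary digits of an angle, a familiar way to store data in one real number (Piantadosi, 2018). The difficulty is to fit nearly $n^2$ iterations into a convex problem of order $n$.

**4.1 Many Products in One Matrix Product.** Let $E\subseteq\{1,\dots,m\}$ contain no nontrivial three-term arithmetic progression. Behrend's (1946) construction gives such a set, in polynomial time, with $|E|\ge m\exp(-O(\sqrt{\log m}))$.

Order the pairs $(i,e)\in\{1,\dots,m\}\times E$ first by $e$ and then by $i$, and number them $t=1,\dots,D$, where $D=m|E|$. Put

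$$q=3m,\qquad \rho=\frac1{4D},\qquad a_t=\rho^t,\qquad \omega_t=(i,i+e).$$

For $u\in\mathbb R^D$, let $A(u)$ and $B(u)$ be the $q\times q$ matrices with entry $a_tu_t$ at positions $(i,2i+e)$ and $(i+e,2i+e)$, respectively, and zeros elsewhere. Then

$$\big(A(u)B(v)^\top\big)_{\omega_t}=a_t^2u_tv_t.\tag{4.1}$$

Indeed, a column contributing to this entry has index $2i+e'=2(i+e)-e''$ with $e',e''\in E$. Thus $e'+e''=2e$, which forces $e'=e''=e$.

The pattern is that of Ruzsa and Szemerédi (1978). Using progression-free sets to isolate independent products is standard in fast matrix multiplication (Coppersmith & Winograd, 1990). Our step is to feed each product into the next while keeping a convex relaxation exact.

**4.2 An Exact Relaxation of the Iteration.** Consider symmetric matrices of order $3q$ of the form

$$W=\begin{pmatrix}I&A^\top&B^\top\\A&W_A&Z\\B&Z^\top&W_B\end{pmatrix},\qquad A=A(u),\quad B=B(u),\quad u_{t+1}=\frac{2Z_{\omega_t}}{a_t^2}-1\quad(t<D).\tag{4.2}$$

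For $x\in[-1,1]$, define the orbit by $u_1(x)=x$ and $u_{t+1}(x)=2u_t(x)^2-1$. Let $W(x)$ have $u=u(x)$, $W_A=AA^\top$, $W_B=BB^\top$, and $Z=AB^\top$. It is positive semidefinite, and it satisfies equation 4.2 by equation 4.1.

**Lemma 1.** *There are a rational $\bar p>0$, computable in polynomial time, and a surjection $p:[-1,1]\to[-\bar p,\bar p]$ such that, for every $x\in[-1,1]$ and every $W\succeq0$ satisfying equation 4.2,*

$$\operatorname{tr}W-p(x)u_1\ \ge\ \operatorname{tr}W(x)-p(x)x+\sum_{t=1}^Da_t^2\big(u_t-u_t(x)\big)^2.$$

Thus one coefficient of a linear objective selects the whole orbit. We write $s(\gamma)$ for the increasing affine map of $\Gamma$ onto $[-\bar p,\bar p]$.

**4.3 From Linear Equations to Observed Entries.** Equation 4.2 contains about $m^2$ scalar equations, so we cannot afford a new row for each. We impose them in batches.

A *masked system* of order $\nu$ has unknown $\nu\times\nu$ matrices $K_1,K_2,\dots$. Each equation prescribes rational values, on a given set of positions, for a sum of terms $PK_rQ^\top$ or $PK_r^\top Q^\top$. Here $P$ and $Q$ are given rational matrices. The *length* is the total number of terms, and every unknown occurs in some term. A solution is *feasible* if $\|K_r\|_{\rm op}\le1$ for all $r$. Smaller matrices are padded with zeros.

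For $\nu\ge3q$, equation 4.2 is a masked system of constant length, which we call the *core system*. To see this, require $K_1=K_1^\top$ and let $W$ be the leading $3q\times3q$ block of $I+K_1$. Three masked equations fix the identity block and the supports of $A$ and $B$, so that $A=A(u)$ and $B=B(v)$. By equation 4.1, the equation

$$AB(\mathbf 1)^\top-A(\mathbf 1)B^\top=0\quad\text{at }\omega_1,\dots,\omega_D$$

says that $u=v$.

For the recursion, let $J$ have ones at the positions $(i+1,i)$, and let $J_1$ have a single one at $(1,m)$. Let $J_2$ have ones at $(1+e^+,m+e)$, where $e^+$ is the successor of $e$ in $E$. All other entries are zero. Then $JZJ^\top+J_1ZJ_2^\top$ has the entry $Z_{\omega_t}$ at position $\omega_{t+1}$. The entire recursion is the single masked equation

$$\Big(AB(\mathbf 1)^\top-2\rho^2\big(JZJ^\top+J_1ZJ_2^\top\big)\Big)_{\omega_t}=-a_t^2,\qquad t=2,\dots,D.$$

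The next lemma realizes a masked system by completion, with only a linear increase in order.

**Lemma 2.** *Let $\nu$ be a power of 16. Consider a masked system of order $\nu$ and length $T$ that has a feasible solution and a distinguished unknown $K_{\rm out}$. Let $f_\gamma(K)=\operatorname{tr}((C_0+\gamma C_1)K_1)$ with rational $C_0,C_1$, and let $\tau\in(0,1)$ be rational. Suppose that $n\ge cT\nu$, where $c$ is a sufficiently large absolute constant.*

*For each of the norms 2.2 to 2.4, there are training data, an unobserved $\nu\times\nu$ block of $X_{[2]}$, and $\lambda_0>0$ with the following property. For every $\gamma\in\Gamma$, every $\lambda\in[0,\lambda_0]$, and every minimizer of equation 2.1, the masked system has a solution $K$ such that*

$$\max_r\|K_r\|_{\rm op}\le1+\tau,\qquad f_\gamma(K)\le\min_{K'\text{ feasible}}f_\gamma(K')+\tau,$$

*and the block of the minimizer is entrywise within $\tau$ of $\sqrt\nu K_{\rm out}$.*

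*The observed entries of $\mathcal X$ lie in $[-1,1]$, and $\mathcal Y$ is fully observed. For norm 2.4, the entries of $\mathcal Y$ also lie in $[-1,1]$. The data and $\lambda_0$ are computable in time polynomial in $n$ and the bit length of the input.*

Combining the two lemmas gives the form that we use.

**Lemma 3.** *Let $\nu\ge3q$ be a power of 16. Extend the core system to length $T$ by equations that define additional unknowns, including $K_{\rm out}$, as linear functions of $u$. For $n\ge cT\nu$ and rational $\varepsilon>0$, there are data and $\lambda_0$ as in lemma 2 with the following property. Suppose that $\gamma\in\Gamma$, that $s(\gamma)=p(x)$, and that the additional unknowns have operator norm at most 1 at $u=u(x)$. Then, for $0\le\lambda\le\lambda_0$, the block of every minimizer is entrywise within $\varepsilon$ of $\sqrt\nu K_{\rm out}(u(x))$.*

The lemmas are proved in appendixes A and B.

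## 5 Theoretical Analysis

All theorems in this section hold for each of the norms 2.2 to 2.4 and all sufficiently large $k$. Their proofs are in appendix C.

**5.1 Capacity of a Single Path.**

**Theorem 1.** *There are training data, a number $\lambda_0>0$, and a set $\mathsf V$ of*

$$d\ge N\exp\big(-C\sqrt{\log N}\big)$$

*unobserved positions of $\mathcal X$ with the following property. For every $b\in\{-1,1\}^{\mathsf V}$, there is $\gamma\in\Gamma$ such that, for all $\lambda\in[0,\lambda_0]$, every minimizer of equation 2.1 satisfies*

$$\max_{\omega\in\mathsf V}|\mathcal X_\omega-b_\omega|\le\frac1N.$$

*The observed entries of $\mathcal X$ lie in $[-1,1]$, and $\mathcal Y$ is fully observed. For norm 2.4, the entries of $\mathcal Y$ also lie in $[-1,1]$.*

To see the effect on validation, give every entry of $\mathsf V$ the label 1 and split $\mathsf V$ arbitrarily into validation and test sets. One value of $\gamma$ has mean squared error at most $N^{-2}$ on both. Another has validation error at most $N^{-2}$ and test error at least $(2-1/N)^2$. Hence no uniform bound on the generalization gap along the path can be smaller than $4-o(1)$, even with $N^{1-o(1)}$ validation entries.

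We can also compare the path with the norm ball. For norm 2.4 with data in $[-1,1]$, comparison with the zero-filled data gives $\|X_{[2]}\|_{\rm tr}=O(n^{3/2})$ for every minimizer. The duality argument of Wimalawarne et al. (2020) then bounds the Rademacher complexity of the predictions on $d$ entries by $O(n^{3/2}\sqrt n/d)=O(N/d)$. The path in theorem 1 has complexity at least $1-1/N$. At this sample size, replacing the ball by the path therefore improves the bound by at most a factor $\exp(O(\sqrt{\log N}))$.

**5.2 Oscillations and Pseudo-Dimension.** An *instance* consists of training data and labeled validation entries. The pseudo-dimension of selecting $\gamma$ is the largest number of instances, each with a threshold $\theta_j$, for which the tests $\operatorname{err}_j(\gamma)\le\theta_j$ realize all truth patterns as $\gamma$ ranges over $\Gamma$.

**Theorem 2.** *Fix $\lambda\ge0$ and allow arbitrary real data. Every set $\{\gamma\in\Gamma:\operatorname{err}(\gamma)\le\theta\}$ has at most $2^{CN}$ connected components. Some such set, defined by one validation entry, has at least $2^{N\exp(-C\sqrt{\log N})}$ components. The pseudo-dimension lies between $N\exp(-C\sqrt{\log N})$ and $CN$.*

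The upper bounds follow from a standard algebraic argument. The lower bounds show that this argument is nearly optimal for completion.

**5.3 Cost of Optimal Selection.** The exponential time hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables.

**Theorem 3.** *Fix a rational $\lambda\ge0$. Given a rational instance and threshold $\theta$ of total bit length $L$, one can decide whether some $\gamma\in\Gamma$ has $\operatorname{err}(\gamma)\le\theta$ in time $2^{O(N)}L^{O(1)}$. Under ETH, there is a constant $C$ such that this cannot be decided in time*

$$2^{N\exp(-C\sqrt{\log N})}L^{O(1)}.$$

## 6 Conclusion

For three overlapped coupled norms, selecting one scaling parameter has nearly the worst-case capacity of choosing every entry of the tensor. Under ETH, selecting it optimally also takes time nearly exponential in the number of entries. Our examples need exponentially fine resolution in $\gamma$. For a bounded loss, a fixed grid of $G$ values has Rademacher complexity $O(\sqrt{\log G/d})$, so a small grid gives a statistical guarantee that exact optimization would lose.

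We have not treated latent norms, three-mode norms, or randomly sampled low-rank tensors. We also leave open whether theorem 1 holds for a constant fraction of all entries.

## Appendix A: Exactness of the Relaxation

**Proof of Lemma 1.** Write $u_t^*=u_t(x)$, and define

$$p_{D+1}=0,\qquad p_t=4u_t^*(a_t^2+p_{t+1}),\qquad p(x)=p_1.$$

Since $|u_t^*|\le1$, backward induction gives $|p_t|\le8a_t^2$. Consequently,

$$|p_{t+1}|\le8\rho^2a_t^2\le\frac{a_t^2}{2D}.\tag{A.1}$$

Put $\bar p=p(1)$. The orbit of 1 is constantly 1, so the same induction gives $|p(x)|\le\bar p$. Also $p(-1)=-\bar p$. Continuity shows that $p$ is onto $[-\bar p,\bar p]$.

Let $S\succeq0$ be the Schur complement of the identity block in $W$. Put $w_t=u_t-u_t^*$ and $r_t=Z_{\omega_t}/a_t^2-u_t^2$. By equation 4.1, $a_t^2r_t$ is an off-diagonal entry of $S$. Therefore

$$\operatorname{tr}S\ge2a_t^2|r_t|,\qquad \operatorname{tr}W-\operatorname{tr}W(x)=\operatorname{tr}S+\sum_t\big(4a_t^2u_t^*w_t+2a_t^2w_t^2\big).\tag{A.2}$$

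The recursion in equation 4.2 gives $w_{t+1}=4u_t^*w_t+2w_t^2+2r_t$ for $t<D$. Hence

$$4a_t^2u_t^*w_t=p_tw_t-p_{t+1}w_{t+1}+2p_{t+1}(w_t^2+r_t),$$

where the terms containing $p_{D+1}$ are zero. Summing over $t$, we obtain

$$\operatorname{tr}W-\operatorname{tr}W(x)-p_1w_1=\Big(\operatorname{tr}S+2\sum_tp_{t+1}r_t\Big)+2\sum_t(a_t^2+p_{t+1})w_t^2.$$

By equations A.1 and A.2, the expression in large parentheses is at least $\frac12\operatorname{tr}S\ge0$, and the last term is at least $\sum_ta_t^2w_t^2$. ∎

## Appendix B: Realization by Coupled Completion

**Proof of Lemma 2.** We first treat norm 2.4. We choose a small rational $\eta$ and then a much smaller rational $\delta$. In this proof, $C$ denotes quantities independent of $\delta$ and $\gamma$ whose logarithms are bounded by a polynomial in $n$ and the bit lengths of the input and of $\eta$.

*Step 1: Store the objective in two entries.* Write $f_\gamma=(1+\gamma)g_1+\gamma g_2$, where $g_j(K)=\operatorname{tr}(M_jK_1)$. For $j=1,2$, add an unknown that equals $\eta M_jK_1$ on the diagonal and zero elsewhere. Add another unknown $K^{(j)}$ whose $(1,1)$ entry is the sum of that diagonal,

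$$x_j=\eta g_j(K),$$

and whose other entries vanish. This takes $O(1)$ terms. For small $\eta$, the new unknowns have operator norm at most $1/4$ whenever $\|K_1\|_{\rm op}\le2$.

If an unknown occurs repeatedly in an equation, replace the extra occurrences by copies, each tied to it by an equation $K_r-K_{r'}=0$. The length remains $O(T)$.

*Step 2: Build a partial Gram matrix.* For each unknown $K_r$, take two groups of $\nu$ vectors, written as the rows of matrices $V_r$ and $V_r'$. Prescribe that each group is orthonormal and that groups belonging to different unknowns are orthogonal. Leave $V_rV_r'^\top$ unspecified. It can equal any $K_r$ with $\|K_r\|_{\rm op}\le1$.

For an equation with left side $\sum_rP_rK_rQ_r^\top$, take two more groups, intended to be

$$F=\sum_rP_rV_r,\qquad F'=\sum_rQ_rV_r'.\tag{B.1}$$

For a transposed term, exchange the roles of $V_r$ and $V_r'$. Prescribe $FF^\top=\sum_rP_rP_r^\top$, and prescribe $FV_r^\top=P_r$ for the groups in the sum. Do the same for $F'$. Finally, prescribe the entries of $FF'^\top$ on the mask of the equation to be its required values.

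This defines a symmetric partial matrix $X_0$ of order $O(T\nu)$ whose diagonal is fully specified. Every feasible solution gives a Gram matrix that completes it.

For such a completion, let $v,v'$ be the first vectors of the two groups of $K^{(j)}$. The vector $z_j=(v-v')/(1-x_j)$ has inner product 1 with $v$ and $-1$ with $v'$. It is orthogonal to all other rows of the $V_r$ and $V_r'$. By equation B.1, the column $y_j$ of its inner products with all our vectors does not depend on the solution. Moreover,

$$\|z_j\|^2=\frac2{1-x_j}.$$

*Step 3: Define bounded training data.* Multiply the vectors in the two groups of $K_{\rm out}$ by $\nu^{1/4}$, and all other vectors by a common factor $1/C$. Rescale $X_0,y_1,y_2$ accordingly. Use the data

$$X_{[2]}=[X_0;\delta y_1],\qquad Y_{[2]}=\delta y_2,$$

with both added columns observed, and pad both matrices with observed zeros. The designated block has its rows in $V_{\rm out}$ and its columns in $V_{\rm out}'$.

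The only large observed blocks are two copies of $\sqrt\nu I$. Multiply the columns indexed by $V_{\rm out}$, and the rows indexed by $V_{\rm out}'$, by a normalized Hadamard matrix. The two blocks then have entries $\pm1$. All other observed entries lie in $[-1,1]$ when $1/C$ and $\delta$ are small enough.

Every block touched by these rotations is wholly observed or wholly unobserved. Thus the rotations preserve the observation pattern, the loss, and norm 2.4, and they leave the designated block unchanged. We undo them for the analysis.

*Step 4: Bound the norm of a minimizer.* Let $K^\circ$ minimize $f_\gamma$ over feasible solutions, and put

$$\Phi(K)=\frac{2(1+\gamma)}{1-x_1}+\frac{2\gamma}{1-x_2}.$$

For pairs that fit the training data exactly, the coupled norm equals a constant plus

$$\Delta=\big(\|[X_0;\delta y_1]\|_{\rm tr}-\operatorname{tr}X_0\big)+\gamma\big(\|[X_0;\delta y_1;\delta y_2]\|_{\rm tr}-\operatorname{tr}X_0\big).$$

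At the completion $X_0=GG^\top$ given by $K^\circ$, we have $y_j=Gz_j$. The inequality $\|GH\|_{\rm tr}\le\frac12(\|G\|_{\rm F}^2+\|H\|_{\rm F}^2)$ shows that $\Delta\le\frac12\delta^2\Phi(K^\circ)$ there.

Now take any minimizer with $\lambda\le\lambda_0:=\delta^3$. Its norm is at most that of the preceding completion, which has zero loss. The norm is $(1+\gamma)$-Lipschitz in each entry, so each training residual is at most $\lambda(1+\gamma)$ in absolute value. Reset the observed entries to the data, leaving the unobserved entries unchanged. The resulting pair satisfies

$$\Delta\le\tfrac12\delta^2\Phi(K^\circ)+C\delta^3.\tag{B.2}$$

*Step 5: Extract a solution.* Let $H$ be $y_1$ or $[y_1;y_2]$. The singular value decomposition gives a factorization $[X_0;\delta H]=G[G'^\top;\delta R]$ for which the trace norm equals $\frac12(\|G\|_{\rm F}^2+\|G'\|_{\rm F}^2+\delta^2\|R\|_{\rm F}^2)$. Hence

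$$\|[X_0;\delta H]\|_{\rm tr}-\operatorname{tr}X_0=\tfrac12\|G-G'\|_{\rm F}^2+\tfrac12\delta^2\|R\|_{\rm F}^2.\tag{B.3}$$

For both choices of $H$, equations B.2 and B.3 give $\|G\|_{\rm F}\le C$ and $\|X_0-GG^\top\|_{\rm F}\le C\delta$.

Take $H=y_1$, undo the scaling of step 3, and regard the rows of $G$ as our vectors. The quantity $\|F-\sum_rP_rV_r\|_{\rm F}^2$ is a linear function of prescribed inner products, and it vanishes at their prescribed values. It is therefore at most $C\delta$, and the same holds for $F'$. Consequently the matrices $V_rV_r'^\top$ satisfy the masked equations up to $C\sqrt\delta$ and have operator norm at most $1+C\delta$.

The equations form a consistent rational linear system. By Cramer's rule, an exact solution $K$ lies within $C\sqrt\delta$ of these matrices. It satisfies $\|K_r\|_{\rm op}\le1+C\sqrt\delta$, and the designated block is within $C\sqrt\delta$ of $\sqrt\nu K_{\rm out}$.

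It remains to bound $f_\gamma(K)$. In either factorization, $GR=H$. Thus the column of $R$ belonging to $y_j$ has inner product 2 with the difference of the unscaled rows $v$ and $v'$. This difference has squared length at most $2-2x_j+C\sqrt\delta$. By the Cauchy–Schwarz inequality, the column has squared length at least $2/(1-x_j)-C\sqrt\delta$. Equations B.2 and B.3 now give

$$\Phi(K)\le\Phi(K^\circ)+C\sqrt\delta.$$

For $|x|\le1/2$, we have $2+2x\le2/(1-x)\le2+2x+4x^2$. It follows that

$$f_\gamma(K)\le f_\gamma(K^\circ)+C_*\eta+C\sqrt\delta/\eta,$$

where $C_*$ is bounded in the same way as $C$ but does not depend on $\eta$. Choosing $\eta$ and then $\delta$ with polynomially many bits proves the lemma for norm 2.4.

*Step 6: Coupling on one mode.* For norms 2.2 and 2.3, write $f_\gamma=g_1+\gamma g_2$ and use $x_1=\eta g_1$ and $x_2=\frac12+\eta g_2$. Construct $X_{[2]}$ as before, and consider the row of the first vector belonging to $K^{(2)}$. In a completion given by a feasible solution, each entry of this row is a constant or a constant times $x_2$. Its squared length is therefore $c_1+c_2x_2^2$, with rational $c_1$ and $c_2>0$ independent of $\delta$.

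Place this row in the first mode-1 slice of $\mathcal X$, and fill the other $k-1$ rows of that slice with observed zeros. Let $Y$, or $Y_{(1)}$ apart from zero columns, be

$$M=\operatorname{diag}(\mu,\mu^2,\dots,\mu^2),\qquad \mu=\frac{c_2}{2\delta^2}.$$

If $\sigma$ is the Frobenius norm of the first slice, then

$$0\le\|[X_{(1)};M]\|_{\rm tr}-\sqrt{\mu^2+\sigma^2}-(k-1)\mu^2\le\frac{\|\mathcal X\|_{\rm F}^2}{2\mu^2}.$$

The upper bound holds because the trace norm is at most the sum of the row lengths. For the lower bound, pair the matrix with the one whose first row is its own normalized first row and whose other rows select the other diagonal entries of $M$. Those rows are orthonormal.

Thus $\|[X_{(1)};M]\|_{\rm tr}-\operatorname{tr}M$ is always nonnegative, and it equals $\sigma^2/(2\mu)+O(C\delta^4)$ when $\|\mathcal X\|_{\rm F}\le C$. Both $\sigma$ and $\|\mathcal X\|_{\rm F}$ are unchanged by the rotations of step 3.

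Use this difference in place of the second parenthesis of $\Delta$, and put

$$\Phi=\frac2{1-x_1}+2\gamma\Big(\frac{c_1}{c_2}+x_2^2\Big).$$

Equation B.2 still holds. Step 5 with $H=y_1$ gives $K$, and it shows that $\sigma^2$ is within $C\sqrt\delta$ of $c_1+c_2x_2^2$. Hence again $\Phi(K)\le\Phi(K^\circ)+C\sqrt\delta$. Since $\Phi$ equals a constant plus $2\eta f_\gamma+O(C_*\eta^2)$, the conclusion follows as before. ∎

**Proof of Lemma 3.** Apply lemma 2 with $f_\gamma=\operatorname{tr}W-3q-s(\gamma)u_1$, which is linear in $K_1$. We have

$$0\preceq W(x)\preceq\Big(1+2\sum_ta_t^2\Big)I\preceq2I.$$

Thus $W(x)$, together with the additional unknowns, gives a feasible solution.

The solution supplied by lemma 2 has $W\succeq-\tau I$ and $\|K_1\|_{\rm op}\le2$. If $G$ stacks $A$ above $B$, its Schur complement satisfies

$$[-G;I]\,W\,[-G;I]^\top\succeq-5\tau I.$$

Adding $5\tau I$ to $W_A$ and $W_B$ therefore makes $W$ positive semidefinite. This preserves equation 4.2 and increases the trace by $10q\tau$. Lemma 1 gives

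$$|u_t-u_t(x)|\le\rho^{-D}\sqrt{(1+10q)\tau}\qquad\text{for all }t.$$

Since $K_{\rm out}$ is linear in $u$, a choice of $\tau$ with polynomially many bits gives accuracy $\varepsilon$. ∎

## Appendix C: Bounds for Selecting the Scaling Parameter

We use one property of the orbit. For $\ell\ge2$, put $t_j=1+(j-1)\ell$. For every finite sequence of signs $b_j$, there is $x\in[-1,1]$ with

$$|u_{t_j}(x)-b_j|\le2\pi2^{-\ell}\qquad\text{for all }j.\tag{C.1}$$

Indeed, $u_t(\cos2\pi\phi)=\cos(2\pi2^{t-1}\phi)$. Let the $j$th block of $\ell$ binary digits of $\phi$ be $00\cdots0$ if $b_j=1$ and $10\cdots0$ if $b_j=-1$.

**Proof of Theorem 1.** Take $\ell=\lceil\log_2(4\pi N)\rceil$ and the $d_0=\lfloor D/\ell\rfloor$ positions $\omega_{t_1},\dots,\omega_{t_{d_0}}$. Require $K_{\rm out}$ to vanish elsewhere and to equal $AB(w)^\top$ at these positions, where $w_t=1/(\sqrt\nu a_t^2)$. By equation 4.1, $\sqrt\nu K_{\rm out}$ has the entry $u_{t_j}$ at $\omega_{t_j}$. The system has constant length.

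Latała (2005) bounds the expected operator norm of a matrix of independent random signs on a fixed support. The bound is a constant times the sum of the largest row length, the largest column length, and the fourth root of the support size. For our positions it is at most $C_L\sqrt m$, with $C_L$ absolute. By Markov's inequality, at least half of all sign patterns have operator norm at most $2C_L\sqrt m$. Call these patterns good.

Let $\nu$ be the least power of 16 with $\sqrt\nu\ge\max(3,2C_L+1)\sqrt m$. Then $\nu=O(m)$, so we may take $m=\lfloor c'n\rfloor$ for a small absolute constant $c'>0$. Fix the data of lemma 3 with $\varepsilon=1/(2N)$.

For a good pattern $b$, choose $x$ by equation C.1, and choose $\gamma$ with $s(\gamma)=p(x)$. The matrix $\sqrt\nu K_{\rm out}(u(x))$ differs from $b$ by at most $1/(2N)$ in each entry, and so by at most 1 in operator norm. Hence $\|K_{\rm out}(u(x))\|_{\rm op}\le1$. By lemma 3, every minimizer matches $b$ to accuracy $1/N$.

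The Sauer–Shelah lemma states that a family of more than $\sum_{i<d}\binom{d_0}{i}$ sign patterns realizes all patterns on some $d$ coordinates (Sauer, 1972). Applied to the good patterns, it gives a set $\mathsf V$ of size $d=\lfloor d_0/2\rfloor$. Finally, $D\ge m^2\exp(-O(\sqrt{\log m}))$ and $m^2=\Theta(N)$. ∎

**Proof of Theorem 2.** For a matrix $Z$ with no more rows than columns, $G\in\partial\|Z\|_{\rm tr}$ if and only if there are square matrices $P,Q$ with

$$GG^\top+QQ^\top=I,\qquad Z=PP^\top G,\qquad P^\top Q=0.$$

These equations imply $\|G\|_{\rm op}\le1$ and $ZZ^\top=(PP^\top)^2$, and hence $\langle G,Z\rangle=\operatorname{tr}PP^\top=\|Z\|_{\rm tr}$. For the converse, take $P=(ZZ^\top)^{1/4}$ and $Q=(I-GG^\top)^{1/2}$.

Apply this description to the three trace norms. Optimality in equation 2.1 says that the training residual plus $\lambda$ times the weighted sum of subgradients is zero. For $\lambda=0$, it says that the training entries are fitted and that this sum vanishes on the unobserved entries. Express the constraint $\gamma\in\Gamma$ and the bound on the validation error by squared slack variables.

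The sublevel set is then the projection of a real variety in $\kappa=O(N)$ variables, defined by polynomials of degree at most 3. Such a variety has at most $3\cdot5^{\kappa-1}$ components (Milnor, 1964), which proves the first bound. For $h$ instances, the endpoints of these components leave at most $4h2^{CN}+1$ truth patterns. All $2^h$ patterns can occur only if $h=O(N)$.

For the lower bounds, use the data of theorem 1. Each position of $\mathsf V$, with label 1 and threshold 1, gives an instance, and these $d$ instances realize every truth pattern. Order the $2^d$ witnessing values of $\gamma$. Consecutive patterns differ, so the test for some position changes at least $(2^d-1)/d$ times. Its sublevel set has at least $(2^d-1)/(2d)$ components. If $\lambda>\lambda_0$, multiply the data and labels by $\lambda/\lambda_0$ and the thresholds by its square. ∎

**Proof of Theorem 3.** Sum the squares of the polynomials in the preceding proof. The question becomes whether one rational polynomial of degree at most 6 in $O(N)$ variables has a real zero. This is decidable in time $2^{O(N)}L^{O(1)}$ (Renegar, 1992).

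For the lower bound, we reduce from positive 1-in-3-SAT, with repeated variables allowed. Under ETH, it has no $2^{o(d)}$ algorithm, where $d$ is the number of variable occurrences. This follows from the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) and the linear-size reduction from 3-SAT (Schaefer, 1978).

Let the permutation $\alpha$ cycle through the occurrences of each variable, and let $\beta$ cycle through the three occurrences in each clause. The formula is satisfiable if and only if some $b\in\{-1,1\}^d$ satisfies

$$b-\alpha b=0,\qquad b+\beta b+\beta^2b=-\mathbf 1.\tag{C.2}$$

Put $\varepsilon=1/(100d)$ and $\ell=\lceil\log_2(2\pi/\varepsilon)\rceil$. Choose $m$ with $D\ge d\ell$ and $m^2\le d\exp(O(\sqrt{\log d}))$. Let $\nu$ be the least power of 16 with $\nu\ge3q$.

Let $U$ have the entries $u_{t_j}$ at $\omega_{t_j}$, and let $U'$ have the entries $u_{t_j+1}$ at $\omega_{t_j+1}$, for $j\le d$. Their other entries are zero. As in the proof of theorem 1, $O(1)$ terms define the unknowns $U/\nu$ and $U'/\nu$. Regard $\alpha$ and $\beta$ as permutations of the positions $\omega_{t_j}$.

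Every permutation of $\{0,1\}^h$ is a product of $2h-1$ stages, each of which swaps some of the pairs that differ in one fixed bit (Beneš, 1964). Apply this to matrix positions, with $h=2\log_2\nu$. One stage sends $K$ to a matrix that equals $K$ on one mask and a row or column permutation of $K$ on its complement. Therefore $O(\log\nu)$ terms suffice to define

$$K_{\rm out}=\frac1{3\nu}\operatorname{diag}\big(U-\alpha U,\ \ U+\beta U+\beta^2U,\ \ U'\big),$$

where the three blocks have order $q$. On every orbit, all additional unknowns have entries of absolute value at most $1/\nu$, and hence operator norm at most 1.

Apply lemma 3 with accuracy $\varepsilon/(3\sqrt\nu)$. Measure outputs and labels in units of $1/(3\sqrt\nu)$, and give the $d$ relevant positions in the three blocks the labels $0$, $-1$, and $1$, respectively.

If the formula is satisfiable, equation C.1 gives an orbit within $\varepsilon$ of a solution of equation C.2. At the corresponding $\gamma$, every validation residual is at most $5\varepsilon$ in absolute value. The sum of their squares is at most $75d\varepsilon^2<0.01$.

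If the formula is unsatisfiable, every orbit has a residual of absolute value at least $1/4$. Otherwise the third block would place each $u_{t_j}$ within $1/8$ of a sign, and the first two blocks would force these signs to satisfy equation C.2. Every $\gamma\in\Gamma$ corresponds to an orbit because $p$ is onto. Thus the validation error always exceeds $0.05$.

The threshold $0.03$ separates the two cases. Rescaling the data as in the proof of theorem 2 handles any fixed $\lambda$. The reduction takes polynomial time and uses $n=O(m\log m)$, so

$$d\le N\le d\exp\big(O(\sqrt{\log d})\big).$$

For a large enough $C$, the running time in the theorem would be $2^{o(d)}$, contradicting ETH. ∎
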